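# A Short Proof of the Optimal Dissociation Bounds for Boolean Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Gatterbauer and Suciu on bounding the probability of a Boolean expression by dissociation, i.e. by replacing the occurrences of a variable with independent copies. We place each term of the dissociated expression between a smaller and a larger event, chosen so that both resulting expressions are disjoint unions. Taking probabilities gives the upper bound, the lower bound, and cases of equality for both, for any number of copies at once.

**Highlights.** • Both bounds follow from one chain of two implications. • The proof needs no induction, inclusion-exclusion, expansion over truth assignments, or classification of restricted formulas. • Optimality is proved in a strict form.

## 1. Introduction

Gatterbauer and Suciu [1] determine which probabilities for the copies of a variable turn a *dissociation* into the best possible upper or lower bound. They compute the error for two copies by inclusion-exclusion, once for each direction, and then run two inductions. Their journal paper [2] contains the simplest earlier proof known to us. It uses *valuations*, i.e. it expands both expressions over all truth assignments of the other variables (Prop. 4.4), transfers the comparison to correlated events (Cor. 4.5), and compares the restricted formulas according to whether the original one has become $0$, $1$ or $x$ (Th. 4.8). Chou et al. [3] carry the bounds over to weighted model counting, and Van den Heuvel et al. [4] use them for anytime approximation.

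In this paper, we compare the expressions directly, by means of the implications

$$x_iD_i \;\Rightarrow\; x_iA_i \;\Rightarrow\; zA_i .$$

Here $x_iA_i$ is a term of the dissociated expression, $D_i$ says that $A_i$ is the first true event in the list $A_0,\dots,A_n$, and $z$ says that some copy is true. The first implication gives the upper bound and the second gives the lower bound. Together they replace the expansion, the transfer and the case distinctions of [2].

The theorems are due to Gatterbauer and Suciu, and the ingredients have precedents. Splitting a union by its first true event is classical. Our use of it is in substance the "lemma for events" behind the symmetrization inequalities in Loève [5]. Fink and Olteanu [6] bound formulas by implication, though over the original variables. Disjoint and identical events are the equality cases found in [1], and testing necessity and optimality on constant events is the method of [2]. Our contribution is to obtain both bounds, with their equality cases, from the single chain above. No cited result is used in the proof.

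We fix notation (Sect. 2) and definitions (Sect. 3), state the theorems (Sect. 4), prove the inequality behind them (Sect. 5), and give an example (Sect. 6). Appendix A reads the theorems off that inequality.

## 2. Notation and Background

Let $n\ge1$ and $[n]=\{1,\dots,n\}$. Sums, products and disjunctions over $i$ range over $[n]$. Juxtaposition denotes conjunction, and a bar denotes the complement.

An *instance* is a tuple $\mathbf A=(A_0,\dots,A_n)$ of arbitrarily correlated events. It is *non-trivial* if each of these events has probability strictly between $0$ and $1$. The Boolean variables $x,x_1,\dots,x_n$ are mutually independent and, as in [1], independent of the whole tuple $\mathbf A$. We fix $p=\mathbf P[x]$ and call $\mathbf p=(p_1,\dots,p_n)$, where $p_i=\mathbf P[x_i]$, an *assignment*. We also put

$$z=x_1\vee\dots\vee x_n,\qquad s(\mathbf p)=\mathbf P[z]=1-\prod_i(1-p_i).$$

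## 3. Dissociations and Their Errors

**Definition 3.1** (Dissociation). *The disjunctive and conjunctive expressions, and their dissociations, are*

$$\phi_d=A_0\vee\bigvee_i xA_i,\qquad\qquad \phi_d'=A_0\vee\bigvee_i x_iA_i,$$

$$\phi_c=A_0\wedge\bigwedge_i(x\vee A_i),\qquad \phi_c'=A_0\wedge\bigwedge_i(x_i\vee A_i).$$

*For either pair, the* error *is $\Delta_{\mathbf p}(\mathbf A)=\mathbf P[\phi']-\mathbf P[\phi]$. An assignment is an* upper bound *if its error is $\ge0$ on every instance, and a* lower bound *if its error is $\le0$ on every instance.*

**Definition 3.2** (Statically-tight bound). *An upper or lower bound $\mathbf p$ is* statically-tight *if*

*(i) $\Delta_{\mathbf p}(\mathbf A)=0$ for some non-trivial instance $\mathbf A$; and*

*(ii) for every assignment $\mathbf r\ne\mathbf p$, some instance $\mathbf A$ has $|\Delta_{\mathbf p}(\mathbf A)|<|\Delta_{\mathbf r}(\mathbf A)|$.*

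Condition (ii) is a strict form of the requirement in [1] that no other assignment be tighter. The formula printed in [1, Def. 3.4] asks only for a weak inequality between the two dissociated probabilities. In that weak form, both conditions hold for every bound and every $p\in[0,1]$: if $A_0=\dots=A_n$ is one fair coin, then all assignments have error zero. We therefore prove the strict form.

## 4. Statically-tight Bounds

The following are Theorems 4.1 and 4.2 of [1], together with the converses added in [2].

**Theorem 4.1** (Disjunctive Dissociation). *For $\phi_d$ and $\phi_d'$, an assignment $\mathbf p$ is*

*(a) an upper bound iff $p_i\ge p$ for all $i$;*

*(b) a lower bound iff $\prod_i(1-p_i)\ge1-p$.*

*If $0<p<1$, the upper bound $(p,\dots,p)$ is statically-tight, and so is every lower bound with $\prod_i(1-p_i)=1-p$. The symmetric one among the latter is $p_i=1-\sqrt[n]{1-p}$.*

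**Theorem 4.2** (Conjunctive Dissociation). *For $\phi_c$ and $\phi_c'$, an assignment $\mathbf p$ is*

*(a) an upper bound iff $\prod_ip_i\ge p$;*

*(b) a lower bound iff $p_i\le p$ for all $i$.*

*If $0<p<1$, the lower bound $(p,\dots,p)$ is statically-tight, and so is every upper bound with $\prod_ip_i=p$. The symmetric one among the latter is $p_i=\sqrt[n]{p}$.*

Nothing in the original statements is lost. The additional hypotheses of [1], namely $p_i\le p$ in Theorem 4.1(b) and $p_i\ge p$ in Theorem 4.2(a), follow from the product conditions. The tightness clause of [1, Th. 4.2] prints $\prod_ip_i\ge p$, whereas its proof uses equality. That printed clause and the endpoints $p\in\{0,1\}$ hold in the weak form by Sect. 3. The strict form can fail at an endpoint: for $p=1$, the disjunctive lower bound $(1,0)$ is never better than $(1,1)$.

## 5. A Two-sided Bound on the Error

This section contains the core of the proof. Let

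$$D_i=\bar A_0\bar A_1\cdots\bar A_{i-1}A_i\qquad(i\in[n]).$$

**Proposition 5.1** (Two-sided Bound). *The error of the disjunctive dissociation satisfies*

$$\sum_i(p_i-p)\,\mathbf P[D_i]\;\le\;\Delta_{\mathbf p}(\mathbf A)\;\le\;\bigl(s(\mathbf p)-p\bigr)\sum_i\mathbf P[D_i].\tag{1}$$

*Equality holds on the left if $A_1,\dots,A_n$ are pairwise disjoint, and on the right if they are identical.*

*Proof.* The events $A_0,D_1,\dots,D_n$ are pairwise disjoint and have the same union as $A_0,A_1,\dots,A_n$. Hence $\phi_d=A_0\vee\bigvee_ixD_i$, and the same identity holds with $z$ in place of $x$. From $x_iD_i\Rightarrow x_iA_i\Rightarrow zA_i$ we thus get

$$A_0\vee\bigvee_ix_iD_i\;\;\Rightarrow\;\;\phi_d'\;\;\Rightarrow\;\;A_0\vee\bigvee_izA_i\;=\;A_0\vee\bigvee_izD_i.\tag{2}$$

Both ends are disjoint unions, so independence gives

$$\mathbf P[A_0]+\sum_ip_i\,\mathbf P[D_i]\;\le\;\mathbf P[\phi_d']\;\le\;\mathbf P[A_0]+s(\mathbf p)\sum_i\mathbf P[D_i].$$

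Subtracting $\mathbf P[\phi_d]=\mathbf P[A_0]+p\sum_i\mathbf P[D_i]$ gives (1).

For disjoint events, $D_i=\bar A_0A_i$, so the first implication in (2) is an equivalence. For identical events, $\bigvee_ix_iA_i=zA_1$, so the second one is. $\square$

Both bounds are now visible: the left side of (1) is $\ge0$ if all $p_i\ge p$, and the right side is $\le0$ if $s(\mathbf p)\le p$.

The formulation in [2] allows expressions $\bigvee_if_i(x,\mathbf y)$ with $f_i$ positive in $x$. Proposition 5.1 applies to these as well, with $A_0=\bigvee_if_i(0,\mathbf y)$ and $A_i=f_i(1,\mathbf y)$.

## 6. Illustration

Take $\phi_d=xA_1\vee xA_2$ with $p=\frac34$ and $\mathbf P[A_1]=\mathbf P[A_2]=\frac12$, and let $t=\mathbf P[A_1A_2]$. Then

$$\mathbf P[\phi_d]=\tfrac34(1-t),\qquad \mathbf P[\phi_d']=\tfrac12(p_1+p_2)-p_1p_2\,t.$$

Figure 1 evaluates the two symmetric statically-tight bounds.

| $A_1,A_2$ | lower bound, $p_i=\frac12$ | $\mathbf P[\phi_d]$ | upper bound, $p_i=\frac34$ |
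|---|---|---|---|
| disjoint, $t=0$ | $32/64$ | $48/64$ | $48/64$ |
| independent, $t=\frac14$ | $28/64$ | $36/64$ | $39/64$ |
| identical, $t=\frac12$ | $24/64$ | $24/64$ | $30/64$ |

Figure 1: The upper bound is exact when the first implication in (2) is an equivalence, and the lower bound is exact when the second one is.

## References

[1] W. Gatterbauer, D. Suciu. Optimal upper and lower bounds for Boolean expressions by dissociation. arXiv:1105.2813, 2011.

[2] W. Gatterbauer, D. Suciu. Oblivious bounds on the probability of Boolean functions. *ACM Trans. Database Syst.* 39(1), 2014. arXiv:1409.6052.

[3] L. Chou, W. Gatterbauer, V. Gogate. Dissociation-based oblivious bounds for weighted model counting. In *UAI*, 2018.

[4] M. Van den Heuvel, P. Ivanov, W. Gatterbauer, F. Geerts, M. Theobald. Anytime approximation in probabilistic databases via scaled dissociations. In *SIGMOD*, 2019.

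[5] M. Loève. *Probability Theory I*, 4th ed. Springer, 1977.

[6] R. Fink, D. Olteanu. On the optimal approximation of queries using tractable propositional languages. In *ICDT*, 2011.

## Appendix A. Proofs of the Theorems

*Proof of Theorem 4.1.* The condition in (b) reads $s(\mathbf p)\le p$, so the conditions in (a) and (b) are sufficient by (1). For $j\in[n]$, let $\mathbf E_j$ be the constant instance in which only $A_j$ is true. Let $\mathbf E_*$ be the one in which only $A_0$ is false. Then

$$\Delta_{\mathbf p}(\mathbf E_j)=p_j-p,\qquad\Delta_{\mathbf p}(\mathbf E_*)=s(\mathbf p)-p,\tag{3}$$

so the conditions are also necessary.

*Condition (i).* By the equality cases of (1), the assignment $(p,\dots,p)$ has error zero whenever $A_1,\dots,A_n$ are pairwise disjoint. An assignment with $s(\mathbf p)=p$ has error zero whenever they are identical. For non-trivial examples, take independent fair coins $y_0,\dots,y_n$, set $A_0=y_0$, and set $A_i=\bar y_0\cdots\bar y_{i-1}y_i$ or $A_i=y_1$, respectively.

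*Condition (ii).* Let $\mathbf r\ne\mathbf p$, and use (3). If $\mathbf p=(p,\dots,p)$, choose $j$ with $r_j\ne p$. On $\mathbf E_j$, the error of $\mathbf p$ is zero and that of $\mathbf r$ is not.

Now let $s(\mathbf p)=p<1$, so that all $p_i\le p<1$. If $r_j<p_j$ for some $j$, then $\mathbf r$ has the larger absolute error on $\mathbf E_j$. Otherwise $r_i\ge p_i$ for all $i$, with at least one strict inequality. Since all factors $1-p_i$ are positive, this gives $s(\mathbf r)>s(\mathbf p)=p$. On $\mathbf E_*$, the error of $\mathbf p$ is then zero and that of $\mathbf r$ is not.

The symmetric value is the solution of $(1-p_i)^n=1-p$. $\square$

*Proof of Theorem 4.2.* As in [1], pass to complements:

$$\bar\phi_c=\bar A_0\vee\bigvee_i\bar x\bar A_i,\qquad\bar\phi_c'=\bar A_0\vee\bigvee_i\bar x_i\bar A_i.$$

This is a disjunctive dissociation with probabilities $1-p$ and $1-p_i$. Complementation is a bijection on instances and on assignments, preserves non-triviality, and changes only the sign of the error. It therefore exchanges upper and lower bounds and preserves conditions (i) and (ii). Theorem 4.1 now gives every claim. $\square$

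## Appendix B. Nomenclature

| Symbol | Meaning |
|---|---|
| $x$, $p$ | the original variable and its probability |
| $x_i$, $p_i$ | the copies and their probabilities |
| $\mathbf p$, $\mathbf r$ | assignments of probabilities to the copies |
| $z$, $s(\mathbf p)$ | the disjunction of all copies and its probability |
| $\mathbf A$ | an instance $(A_0,\dots,A_n)$ |
| $D_i$ | the event that $A_i$ is the first true event of $\mathbf A$ |
| $\mathbf E_j$, $\mathbf E_*$ | constant instances with only $A_j$ true, or only $A_0$ false |
| $\Delta_{\mathbf p}(\mathbf A)$ | the error $\mathbf P[\phi']-\mathbf P[\phi]$ |
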